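# The Gain Cost of Strict Negative Imaginariness: A Sharp Comparison of Linear and Nonlinear Scalar Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much $\mathcal L_2$ gain a causal scalar system needs in order to be negative imaginary with a prescribed margin, and whether nonlinearity lowers this cost. A margin is a bounded function of frequency with compact support in $(0,\infty)$. It bounds from below the total counterclockwise work on all finite-energy inputs that start at zero and have a finite-energy derivative. We show that the gain is at least the larger of the peak of the margin and its Kramers–Kronig integral. Linear time-invariant systems need at most $\kappa$ times this bound, where $\kappa\in(1.43,1.76)$ is defined by a conformal map. For margins with little mass in each octave, the bound itself is approached by a linear filter in parallel with a weak, modulated friction element. Consequently, the supremum over all margins of the ratio between the least linear and the least nonlinear gain is exactly $\kappa$. The advantage disappears if gain is replaced by incremental gain.

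## 1 Introduction

Negative imaginary (NI) systems were introduced by Lanzon and Petersen (2008) for the robust control of flexible structures. Their nonlinear counterparts include the counterclockwise (CCW) systems of Angeli (2006) and the dissipative models of Ghallab and Petersen (2022). Nonlinear NI controllers have been proposed as a way around the limitations of linear ones (Shi, Nikooienejad, Petersen, & Moheimani, 2022).

Zhao, Chen, and Khong (2021) describe a strictly NI nonlinear system by two requirements. It has finite gain, and an integral of $\mathrm{Re}\,(\overline{\hat u}\,j\omega\hat y)$ exceeds a multiple of the input energy in a frequency band. Neither requirement involves a transfer function, so linear and nonlinear systems can be compared on equal terms. This suggests a question: *how much gain does a given amount of strictness cost, and do nonlinear systems pay less?*

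For linear time-invariant (LTI) systems, loss and gain are tied by the Kramers–Kronig relations and the resulting sum rules (Bode, 1945; Bernland, Luger, & Gustafsson, 2011; Miller & Monticone, 2026). There are extensions to the individual terms of a nonlinear response expansion (Lucarini, 2008) and to modulated linear loads ("Sum rules and bounds," 2026). These do not bound the gain of an arbitrary causal operator. In control, nonlinear compensation does not improve a single $\mathcal H_\infty$ objective (Khargonekar & Poolla, 1986), although it can improve an $\ell_1$ objective (Stoorvogel, 1995). See also Petersen, Ugrinovskii, and Savkin (2000). Our question imposes two quadratic constraints at once, and these results do not decide it.

We determine the largest possible advantage of nonlinearity for scalar systems. The sum rule survives for all causal systems. LTI systems can pay a further factor of up to $\kappa$. Nonlinear systems avoid this factor, asymptotically, whenever the margin is spread thinly over many octaves.

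Section 2 fixes notation. Section 3 defines margins, proves the lower bound and treats LTI systems. Section 4 contains the main theorem and the nonlinear construction. Examples and conclusions follow in Sections 5 and 6.

## 2 Notation and Preliminaries

### 2.1 Basic Notation

Signals are real and scalar, and vanish for $t<0$. The norm of $\mathcal L_2=\mathcal L_2[0,\infty)$ is $\|\cdot\|$, truncation to $[0,t]$ is $\Gamma_t$, and $\mathcal L_{2e}$ is the extended space. The Laplace transform of $u$ is $\hat u$, so that $\|u\|^2=\frac1\pi\int_0^\infty|\hat u(j\omega)|^2d\omega$. Let
$$\mathcal U=\{u\in\mathcal L_2:\ u\text{ is locally absolutely continuous},\ u(0)=0,\ \dot u\in\mathcal L_2\}.$$
We write $x_+=\max\{x,0\}$, $1_E$ for an indicator function, and $\mathbb C_{++}$ for the open first quadrant.

A stable LTI system is identified with its transfer function $G\in\mathcal H_\infty$. This function is real on the positive real axis and need not be rational.

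### 2.2 Nonlinear Systems

A *system* is a causal map $P:\mathcal L_{2e}\to\mathcal L_{2e}$ with $P0=0$. It is *stable* if its gain $\|P\|=\sup_{0\ne u\in\mathcal L_2}\|Pu\|/\|u\|$ is finite. Causality then gives $\|\Gamma_tPu\|\le\|P\|\|\Gamma_tu\|$. A system is *time-invariant* if it commutes with delays, and *locally Lipschitz* if $\Gamma_tP$ is Lipschitz on $\mathcal L_2$ for each finite $t$.

For $u\in\mathcal U$ and $y\in\mathcal L_2$, the *counterclockwise work* is
$$W(u,y)=\frac1\pi\,\mathrm{Re}\int_0^\infty\overline{\hat u(j\omega)}\,j\omega\,\hat y(j\omega)\,d\omega=-\int_0^\infty y\dot u\,dt.\tag{1}$$
It equals $\int_0^\infty u\dot y\,dt$ when $y\in\mathcal U$, but does not require a differentiable output.

## 3 Negative Imaginary Margins

Let $\mathcal M$ be the set of bounded measurable functions $p:(0,\infty)\to[0,\infty)$ with compact support in $(0,\infty)$.

**Definition 1 (Margin).** A stable system $P$ *has margin* $p\in\mathcal M$ if
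$$W(u,Pu)\ \ge\ \Psi_p(u):=\frac1\pi\int_0^\infty\omega\,p(\omega)\,|\hat u(j\omega)|^2d\omega\qquad\text{for all }u\in\mathcal U.\tag{2}$$
The infimum of the gains of such systems is $\gamma_{\rm NL}(p)$. The infimum over LTI systems is $\gamma_{\rm LTI}(p)$.

**Remark 1.** Taking $p=\epsilon/\omega$ on a band gives the strictness term of Zhao et al. (2021). Their definition also truncates the integral (1) to that band. We keep the full integral, which is the limit they take in passing to CCW dynamics. We do not claim that the nonlinear systems built below satisfy the truncated inequalities.

The full integral is the one that measures damping. Let $y=Pu$ and $u=d+Cy$, where $P$ has margin $0$, $C$ has margin $p$, and $u,y\in\mathcal U$. Then
$$\int_0^\infty d\,\dot y\,dt=W(u,y)+W(y,Cy)\ge\Psi_p(y).$$

Three functionals of a margin will be used:
$$\ell(p)=\frac1\pi\int_0^\infty p(\omega)\frac{d\omega}\omega,\qquad m(p)=\max\{\|p\|_\infty,\ell(p)\},\qquad\beta(p)=\sup_{\Omega>0}\int_\Omega^{2\Omega}p(\omega)\frac{d\omega}\omega.$$
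The first is the Kramers–Kronig integral, and the last is the largest mass in an octave. All three scale linearly with $p$, as do $\gamma_{\rm NL}$ and $\gamma_{\rm LTI}$.

### 3.1 A Bound for All Causal Systems

For $u_\sigma(t)=e^{-\sigma t}\sin\omega_0t$, the densities $|\hat u_\sigma(j\omega)|^2/(\pi\|u_\sigma\|^2)$ form a Poisson-type approximate identity at $\omega_0$ as $\sigma\downarrow0$. Hence, for bounded measurable $\varphi$ and almost every $\omega_0>0$,
$$\frac1{\pi\|u_\sigma\|^2}\int_0^\infty\omega\varphi(\omega)|\hat u_\sigma|^2d\omega\to\omega_0\varphi(\omega_0),\qquad\frac{\|\dot u_\sigma\|}{\|u_\sigma\|}\to\omega_0.\tag{3}$$

**Proposition 1.** *Every stable system with margin $p$ has gain at least $m(p)$.*

*Proof.* Apply (3) to $\Psi_p(u)\le\|P\|\|u\|\|\dot u\|$ to obtain $\|p\|_\infty\le\|P\|$.

For $\ell(p)$ we use fast loading and slow unloading, a classical device in viscoelasticity (Gurtin & Herrera, 1965). Let $u_n(t)=\sinh(nt)/\sinh n$ for $t\le1$, and $u_n(t)=e^{-(t-1)/n}$ for $t\ge1$. Then
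$$\|\Gamma_1u_n\|\|\Gamma_1\dot u_n\|\le\frac1{2n}\int_0^1(n^2u_n^2+\dot u_n^2)\,dt=\tfrac12\coth n.$$
Also $\|u_n\|^2\le1+n/2$ and $\int_1^\infty\dot u_n^2\,dt=1/(2n)$. Splitting (1) at $t=1$ and using causality,
$$W(u_n,Pu_n)\le\|P\|\Big(\tfrac12\coth n+\sqrt{\tfrac14+\tfrac1{2n}}\Big)\to\|P\|.$$
Finally, $|\omega\hat u_n(j\omega)|$ is at most $2$ and tends to $1$ for each $\omega>0$. Thus $\Psi_p(u_n)\to\ell(p)$. ∎

### 3.2 The LTI Case

**Lemma 1.** *A stable LTI system $G$ has margin $p$ if and only if $-\mathrm{Im}\,G(j\omega)\ge p(\omega)$ for almost every $\omega>0$.*

*Proof.* Use $W(u,Gu)=-\frac1\pi\int_0^\infty\omega\,\mathrm{Im}\,G(j\omega)|\hat u|^2d\omega$ and (3). ∎

For $p\in\mathcal M$ put
$$F_p(s)=\frac2\pi\int_0^\infty\frac{\lambda p(\lambda)}{s^2+\lambda^2}\,d\lambda.$$
As the Cauchy integral of a square-integrable density, $F_p$ belongs to $\mathcal H_2$. By the Poisson formula in the variable $s^2$, $-\mathrm{Im}\,F_p$ is the bounded harmonic function on $\mathbb C_{++}$ with boundary values $p$ on the imaginary axis and $0$ on the real axis. Along the positive real axis, $F_p$ decreases from $2\ell(p)$ to $0$.

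The real part of $F_p$ may be unbounded, so we compose $F_p$ with a conformal map. Composition is also the main tool of Bernland et al. (2011). For $\gamma>1$ let
$$\Sigma=\{z:-1<\mathrm{Im}\,z<0\},\qquad D_\gamma=\{z\in\Sigma:|z|<\gamma\},\qquad c=\sqrt{\gamma^2-1}.$$
Let $\Phi_\gamma:\Sigma\to D_\gamma$ be the conformal map whose boundary extension sends $0$ to $0$ and $\pm\infty$ to $\pm c-j$. Set $\Lambda(\gamma)=\Phi_\gamma^{-1}(\gamma)>0$. By symmetry, $\Phi_\gamma$ maps $(-\Lambda(\gamma),\Lambda(\gamma))$ increasingly onto $(-\gamma,\gamma)$. We extend it across this interval by reflection. Define
$$g(\ell)=\inf\{\gamma>1:\Lambda(\gamma)\ge\ell\},\qquad\kappa=g(1).\tag{4}$$

**Lemma 2.** *We have $-\mathrm{Im}\,\Phi_\gamma(\zeta)\ge-\mathrm{Im}\,\zeta$ on $\Sigma$, and*
$$c-\frac{2\log2}\pi\le\Lambda(\gamma)\le\frac2\pi\log\cosh\frac{\pi\gamma}2.\tag{5}$$
*In particular, $1.43<\kappa<1.76$. As $\gamma\to\infty$, $\Phi_\gamma'\to1$ uniformly on bounded real intervals.*

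*Proof.* The function $h=-\mathrm{Im}\,\Phi_\gamma^{-1}$ is the harmonic measure of the lower side of $D_\gamma$. Its inward normal derivative at a real point $x$ is $(\Phi_\gamma^{-1})'(x)$. Let $h_b^\pm$ be the harmonic measure of the lower side of the half-strip $\{z\in\Sigma:\pm\mathrm{Re}\,z<b\}$. Explicitly,
$$h_b^\pm(x-jy)=\tfrac2\pi\arg\cosh\tfrac\pi2(b\mp x+jy).$$

The maximum principle gives $h\le h_\gamma^+\le-\mathrm{Im}\,z$ on $D_\gamma$, which proves the first claim. It also gives $h\ge h_c^++h_c^-+\mathrm{Im}\,z$ on the rectangle $\{z\in\Sigma:|\mathrm{Re}\,z|<c\}$. Taking normal derivatives,
$$\tanh\tfrac{\pi(c-x)}2+\tanh\tfrac{\pi(c+x)}2-1\ \le\ (\Phi_\gamma^{-1})'(x)\ \le\ \tanh\tfrac{\pi(\gamma-x)}2,$$
for $|x|<c$ and $|x|<\gamma$ respectively. These bounds prove the last claim. Integrating them over $(0,c)$ and $(0,\gamma)$ gives (5). ∎

**Lemma 3.** *Let $f\in\mathcal M$ be nonzero with $f\le1$, and suppose $[\xi,\xi+2\ell(f)]\subset[-\Lambda(\gamma),\Lambda(\gamma)]$. Then $G=\Phi_\gamma(\xi+F_f)$ is a stable LTI system with margin $f$ and gain at most $\gamma$.*

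*If the interval lies in $(-\Lambda(\gamma),\Lambda(\gamma))$, then $G=\Phi_\gamma(\xi)+F_{\tilde f}$ for some $\tilde f\in\mathcal M$ with $f\le\tilde f\le1$. Moreover, $\tilde f(\omega)=0$ whenever $\omega\notin\operatorname{supp}f$ and $|\xi+F_f(j\omega)|<\Lambda(\gamma)$.*

*Proof.* The function $\xi+F_f$ maps $\mathbb C_{++}$ into $\Sigma$ and the positive real axis into $(-\Lambda(\gamma),\Lambda(\gamma))$. So $G$ is analytic in the right half-plane, is real on the real axis, and satisfies $|G|<\gamma$. By Lemma 2, $-\mathrm{Im}\,F_f\le-\mathrm{Im}\,G\le1$ on $\mathbb C_{++}$. Hence $\tilde f(\omega):=-\mathrm{Im}\,G(j\omega)$ lies between $f$ and $1$, and Lemma 1 applies.

Off the support of $f$, $F_f(j\omega)$ is real. This gives the vanishing statement. Under the stricter hypothesis, it also shows that $\tilde f$ vanishes near $0$ and $\infty$. The function $G-F_{\tilde f}$ then has zero imaginary part on $\mathbb C_{++}$, so it equals its value $\Phi_\gamma(\xi)$ at infinity. ∎

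**Proposition 2.** *For all $p\in\mathcal M$, $\gamma_{\rm LTI}(p)\le\kappa\,m(p)$. If $p=1_E\in\mathcal M$ is nonzero, then $\gamma_{\rm LTI}(p)=g(\ell(p))$.*

*Proof.* For the first claim, scale to $m(p)=1$. Both upper bounds then follow from Lemma 3 with $f=p$ and $\xi=-\ell(p)$.

Conversely, let $G$ have margin $p=1_E$, and let $\gamma>\|G\|_\infty\ge1$. By the Poisson formula, $G$ maps $\mathbb C_{++}$ into the half-disc $\{|z|<\gamma,\ \mathrm{Im}\,z<0\}$. Extend $h=-\mathrm{Im}\,\Phi_\gamma^{-1}$ to this half-disc by the value $1$. The extension is continuous and superharmonic.

Thus $h\circ G$ is nonnegative and superharmonic, with nontangential limit $1$ almost everywhere on $jE$. By Fatou's lemma it dominates the Poisson integral of $1_E$, so $h\circ G\ge-\mathrm{Im}\,F_p$ on $\mathbb C_{++}$. Both sides vanish on the real axis, and their normal derivatives there satisfy
$$-(\Phi_\gamma^{-1}\circ G)'(\sigma)\ge-F_p'(\sigma),\qquad\sigma>0.$$
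Integration gives $2\Lambda(\gamma)\ge2\ell(p)$. Hence $\gamma\ge g(\ell(p))$. ∎

The linear cost of a set of frequencies therefore depends only on its logarithmic measure. The same phenomenon is familiar for conjugate functions of indicators (Stein & Weiss, 1959). The next section shows that the nonlinear cost also responds to how the set is spread out.

## 4 Main Result

**Theorem 1.** *For scalar systems, with $\kappa$ as in (4), the following hold.*

*(a) For every $p\in\mathcal M$,*
$$m(p)\le\gamma_{\rm NL}(p)\le\gamma_{\rm LTI}(p)\le\kappa\,m(p).$$

*(b) For every $\epsilon>0$ there is $\beta_0>0$ with the following property. If $p\in\mathcal M$ and $\beta(p)\le\beta_0\,m(p)$, then some time-invariant, locally Lipschitz system has margin $p$ and gain at most $(1+\epsilon)\,m(p)$.*

*(c) The largest advantage of nonlinearity is*
$$\sup_{0\ne p\in\mathcal M}\frac{\gamma_{\rm LTI}(p)}{\gamma_{\rm NL}(p)}=\kappa.$$

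**Remark 2.** The idea behind (b) is as follows. A linear system can trim its resonance peaks by dissipating more than was requested. By the sum rule, this extra dissipation raises its response at all lower frequencies, and the increments add up over the octaves. We cancel each increment by subtracting first-order lags, which leaves a deficit in (2). The deficit vanishes on a step input. At any given time, only a few octaves produce a deficit that cannot be cancelled at negligible gain, and weak friction repays those.

The friction is a regularized form of the damper $-|u|\operatorname{sgn}\dot u$ of Reid (1956), with a history-dependent amplitude in the spirit of Inaudi (1997).

### 4.1 Proof of the Main Result

Fix $\epsilon\in(0,1)$, assume $m(p)=1$, and write $\beta=\beta(p)\le\beta_0$. Constants denoted by $C$ or implied by $O(\cdot)$ depend only on $\epsilon$. The number $\beta_0$ will be decreased finitely many times, depending only on $\epsilon$. For $f\in\mathcal M$ define
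$$L_f(s)=\frac2\pi\int_0^\infty\frac{f(\lambda)}{s+\lambda}\,d\lambda,\qquad Q_f=F_f-L_f.$$
Then $\|L_f\|_\infty\le2\ell(f)$ and $Q_f(0)=Q_f(\infty)=0$. Let $I_k=[2^{k-1},2^{k+1}]$ for $k\in\mathbb Z$.

**Lemma 4 (The linear part).** *There are a stable LTI system $G$ and finitely many nonzero $r_k\in\mathcal M$ such that:*

*(i) $\|G\|_\infty\le1+3\epsilon$;*

*(ii) $r_k\le1_{I_k}$, and the numbers $\delta_k=2\ell(r_k)$ satisfy $\delta_k\le C\beta$ and $\sum_k\delta_k\le C$;*

*(iii) $Q_{r_k}\in\mathcal H_\infty$ and $|Q_{r_k}(j\omega)|\le C\min\{\omega/2^k,2^k/\omega\}$ for almost every $\omega>0$;*

*(iv) $G-\sum_kQ_{r_k}$ has margin $p$.*

*Proof. Step 1: a bounded majorant.* By Lemma 2, choose $\gamma_1$, depending only on $\epsilon$, with $\Lambda(\gamma_1)>2$ and $\Phi_{\gamma_1}'\le1+\epsilon$ on $[0,2]$. Lemma 3 gives $f\in\mathcal M$ with $F_f=\Phi_{\gamma_1}\circ F_p$. Thus
$$p\le f\le1,\qquad\|F_f\|_\infty\le\gamma_1,\qquad\ell(f)\le1+\epsilon.$$
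For any $v\in\mathcal M$,
$$\sigma|F_v'(\sigma)|=\frac4\pi\int_0^\infty\Big(\frac\sigma\lambda+\frac\lambda\sigma\Big)^{-2}v(\lambda)\frac{d\lambda}\lambda.$$
The supremum of this expression over $\sigma>0$ is comparable to $\beta(v)$, with absolute constants. The chain rule therefore gives $\beta(f)\le C\beta$.

*Step 2: local designs.* Put $\gamma=1+2\epsilon$, $f_k=f1_{I_k}$, and
$$x_k=-\ell(f)+\frac2\pi\int_{2^k}^\infty f(\lambda)\frac{d\lambda}\lambda\in[-1-\epsilon,1+\epsilon].$$
The points $\xi_k=\Phi_\gamma^{-1}(x_k)$ lie in a fixed compact subset of $(-\Lambda(\gamma),\Lambda(\gamma))$, and $\ell(f_k)\le C\beta$. For small $\beta_0$, Lemma 3 gives $\tilde f_k$ with
$$f_k\le\tilde f_k\le1,\qquad|x_k+F_{\tilde f_k}|\le\gamma,\qquad\ell(\tilde f_k)\le C\ell(f_k).$$
The last bound follows from $2\ell(\tilde f_k)=\Phi_\gamma(\xi_k+2\ell(f_k))-\Phi_\gamma(\xi_k)$. We take $\tilde f_k=0$ when $f_k=0$.

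Outside $[2^{k-2},2^{k+2}]$ we have $|F_{f_k}(j\omega)|\le\frac83\ell(f_k)$, so $\tilde f_k$ vanishes there for small $\beta_0$. In particular, $\beta(\sum_k\tilde f_k)\le C\beta$.

*Step 3: gluing.* The functions $\phi_k(\omega)=(1-|\log_2\omega-k|)_+$ are supported in $I_k$ and sum to one. Set $r_k=\phi_k(\tilde f_k-f)\ge0$, discard those that are zero, and define
$$G=-\ell(f)+F_f+\sum_kQ_{r_k}=-\ell(f)+L_f+\sum_kQ_{\phi_k\tilde f_k}.$$
Properties (ii) and (iv) follow, since $\sum_k\ell(f_k)=2\ell(f)$ and $f\ge p$.

For $v\in\mathcal M$ and almost every $\omega>0$,
$$Q_v(j\omega)=\frac2\pi\,\mathrm{p.v.}\!\int_0^\infty v(\lambda)\,b(\omega/\lambda)\frac{d\lambda}\lambda-jv(\omega),\qquad b(t)=\frac1{1-t^2}-\frac1{1+jt}.$$
Here $|b(t)|=t/|1-t^2|$. Since $|\phi_k(\lambda)-\phi_k(\omega)|\le\min\{1,|\log_2(\omega/\lambda)|\}$, we obtain
$$|Q_{\phi_kv}(j\omega)-\phi_k(\omega)Q_v(j\omega)|\le C\int_0^\infty v(\lambda)\min\Big\{\frac\omega\lambda,\frac\lambda\omega\Big\}\frac{d\lambda}\lambda.\tag{6}$$
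The last integral is at most $4\beta(v)$.

For $\omega\in I_k$, the function $\lambda/(j\omega+\lambda)$ differs from $1_{\{\lambda>2^k\}}$ by at most $C\min\{\lambda/2^k,2^k/\lambda\}$. Hence $-\ell(f)+L_f(j\omega)=x_k+O(\beta)$ on $I_k$. Also $Q_{\tilde f_k}=F_{\tilde f_k}+O(\beta)$. Summing (6) with $v=\tilde f_k$ now gives
$$G(j\omega)=\sum_k\phi_k(\omega)\big(x_k+F_{\tilde f_k}(j\omega)\big)+O(\beta).$$
So $|G(j\omega)|\le1+3\epsilon$ for small $\beta_0$.

Finally, $Q_f$ and $Q_{\tilde f_k}$ are bounded by $C$, so (6) gives $|Q_{r_k}(j\omega)|\le C$. Since $Q_{r_k}\in\mathcal H_2$, it lies in $\mathcal H_\infty$, and so does $G$. This proves (i). The decay in (iii) outside $[2^{k-2},2^{k+2}]$ follows from the formula for $|b|$. ∎

For $w\in\mathcal U$ write
$$q_k=Q_{r_k}w,\qquad V(t_1,t_2)=2\int_{t_1}^{t_2}|w\dot w|\,dt,\qquad V=V(0,\infty).$$
The deficit to be repaid is $\sum_k\int_0^\infty q_k\dot w\,dt$. The quantity $V$ is the total variation of $w|w|$, which is twice the work of Reid's damper.

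**Lemma 5 (One octave).** *For $w\in\mathcal U$ and $0\le t_1\le t_2\le\infty$,*
$$2^k\|q_k\|^2+2^{-k}\|\dot q_k\|^2\le CV,\tag{7}$$
$$\int_0^{t_2}q_k\dot w\,dt\le3\delta_kV(t_1,t_2)+C\,2^{k/2}\|\Gamma_{t_1}w\|\sqrt V.\tag{8}$$

*Proof.* Let $v$ be a signal that has bounded variation or lies in $\mathcal U$, and let $\nu=dv$ be its distributional derivative. Define
$$N_\lambda(\nu)^2=\frac2\pi\int_0^\infty\frac{\lambda|\hat\nu(j\omega)|^2}{\lambda^2+\omega^2}\,d\omega=\lambda^2\int_0^\infty e^{-\lambda\tau}\|v-v(\cdot-\tau)\|^2d\tau.$$
The two expressions agree by Plancherel's theorem. For real $x,y$ we have $(x-y)^2\le2\big|x|x|-y|y|\big|$. Hence $\|v-v(\cdot-\tau)\|^2\le2\tau\operatorname{Var}(v|v|)$, and
$$N_\lambda(dv)^2\le2\operatorname{Var}(v|v|)\qquad\text{for every }\lambda>0.\tag{9}$$
Write $N=N_{2^k}$. By Lemma 4(iii), the left side of (7) is at most $CN(dw)^2$. So (9) proves (7).

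For (8) we may assume $t_2<\infty$ and pass to the limit afterwards. The step response of $Q_{r_k}$ is
$$K(t)=\frac2\pi\int_0^\infty r_k(\lambda)\,(e^{-\lambda t}-\cos\lambda t)\frac{d\lambda}\lambda.$$
Thus $q_k=K*\dot w$, $K(0)=0$ and $|K|\le2\delta_k$. For finite real measures let $B(\nu,\nu')=\iint K(|t-t'|)\,d\nu(t)\,d\nu'(t')$. Since $N_\lambda(\nu)^2=\iint e^{-\lambda|t-t'|}d\nu(t)\,d\nu(t')$,
$$B(\nu,\nu)=\frac2\pi\int_0^\infty r_k(\lambda)\big(N_\lambda(\nu)^2-|\hat\nu(j\lambda)|^2\big)\frac{d\lambda}\lambda.\tag{10}$$
Because $r_k\le1_{I_k}$, this is a difference of two nonnegative quadratic forms, each at most $CN(\nu)^2$. Therefore $|B(\nu,\nu')|\le CN(\nu)N(\nu')$.

Take $\nu=1_{(0,t_2)}\dot w\,dt$, so that the left side of (8) equals $\frac12B(\nu,\nu)$. Put $w_1=w(t_1)$ and $V_{12}=V(t_1,t_2)$. Split $\nu=\nu_1+\nu_2$ with $\nu_1=d(\Gamma_{t_1}w)$. Then $\nu_2$ consists of a point mass $w_1$ at $t_1$ and the density $\dot w$ on $(t_1,t_2)$. The definition of $N$ and (9) give
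$$N(\nu_1)^2\le2^{k+1}\|\Gamma_{t_1}w\|^2,\qquad N(\nu)^2\le2V,\qquad N_\lambda(\nu_2)^2\le2(w_1^2+V_{12})\le2V.$$
Consequently,
$$B(\nu,\nu)-B(\nu_2,\nu_2)=B(\nu_1,\nu+\nu_2)\le C\,2^{k/2}\|\Gamma_{t_1}w\|\sqrt V.$$

It remains to show that $B(\nu_2,\nu_2)\le6\delta_kV_{12}$. If $w_1^2\le2V_{12}$, this follows from (10) on dropping the negative term.

Otherwise $w^2\ge w_1^2/2$ on $[t_1,t_2]$, so $\theta:=\int_{t_1}^{t_2}|\dot w|\,dt\le V_{12}/(\sqrt2|w_1|)$. Since $K(0)=0$, the point mass does not interact with itself. Hence
$$B(\nu_2,\nu_2)\le2\delta_k(2|w_1|\theta+\theta^2)\le2\delta_k\big(\sqrt2+\tfrac14\big)V_{12}\le6\delta_kV_{12}.\qquad∎$$

**Lemma 6 (All octaves).** *For $w\in\mathcal U$ let $J_k=\{t:\|\Gamma_tq_k\|\le\delta_k^2\|\Gamma_tw\|\}$. If $\beta_0$ is small enough, then*
$$\sum_k\int_0^\infty q_k\dot w\,dt\le\frac\epsilon4V+\sum_k\int_{J_k}|q_k\dot w|\,dt.\tag{11}$$

*Proof.* We may assume $w\ne0$, so that $V>0$, and also $\delta_k\le1$. Define the possibly infinite times
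$$s_k=\sup\{t:2^k\|\Gamma_tw\|^2\le\delta_k^5V\},\qquad t_k=\sup\{t:2^k\|\Gamma_tw\|^2\le\delta_k^{-5}V\}.$$
For $t>t_k$, (7) gives $\|q_k\|^2\le C\delta_k^5\|\Gamma_tw\|^2$. Hence $(t_k,\infty)\subset J_k$ for small $\beta_0$. For the remaining times, (8) gives
$$\sum_k\int_0^{t_k}q_k\dot w\,dt\le3\sum_k\delta_kV(s_k,t_k)+CV\sum_k\delta_k^{5/2}.\tag{12}$$
The last sum is at most $C\beta^{3/2}$ by Lemma 4(ii).

Where $\|\Gamma_tw\|>0$, define the real number $n(t)$ by $2^{n(t)}=V/\|\Gamma_tw\|^2$. If $s_k<t<t_k$, then $\delta_k\le2^{-|k-n(t)|/5}$. Combined with $\delta_k\le C\beta$, this gives $\delta_k\le C\sqrt\beta\,2^{-|k-n(t)|/10}$. Therefore
$$\sum_k\delta_k1_{(s_k,t_k)}(t)\le C\sqrt\beta\qquad\text{for all }t.$$
The right side of (12) is thus at most $C\sqrt\beta\,V$, which is at most $\epsilon V/4$ for small $\beta_0$. ∎

*Proof of Theorem 1.* Part (a) follows from Propositions 1 and 2. We prove (b) in three steps.

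*The system.* Let $\mu,M>0$ be parameters to be chosen. From the input $u$ form
$$v=\frac s{s+\mu}u,\qquad w=\frac M{s+M}v,\qquad\eta=v-w=\frac{\dot w}M,\qquad q_k=Q_{r_k}w.$$
Define $\rho\ge0$ by
$$\rho(t)^2=\|\Gamma_tw\|^2+\frac{w(t)^2}M=\int_0^t(v^2-\eta^2)\,dt'.$$
Let $c_k$ be the $\mathcal L_2$ norm of the impulse response of $Q_{r_k}$, so that $|q_k|\le c_k\rho$. Define the friction amplitude by
$$a_k(t)=\min\Big\{|q_k(t)|,\ c_k\big(2\rho(t)-\delta_k^{-2}\|\Gamma_tq_k\|\big)_+\Big\},\qquad a=\epsilon|w|+\sum_ka_k.$$
With $R=4M/\mu$, the system is
$$Pu=\Big(G+\frac{4\epsilon\mu}{s+\mu}+\frac{2\epsilon M}{s+M}\Big)u-z,\qquad z=\operatorname{sgn}(\eta)\min\{R|\eta|,a\}.\tag{13}$$
It is composed of stable filters, running $\mathcal L_2$ norms and Lipschitz memoryless maps. It is therefore causal, time-invariant and locally Lipschitz.

*The gain.* Whenever $a_k(t)>0$, we have $\|\Gamma_tq_k\|\le2\delta_k^2\rho(t)\le2\delta_k^2\|v\|$. Taking the supremum of such times and using $a_k\le|q_k|$ gives $\|a_k\|\le2\delta_k^2\|v\|$. For small $\beta_0$ it follows that
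$$\|z\|\le\|a\|\le(\epsilon+C\beta)\|v\|\le2\epsilon\|v\|\le2\epsilon\|u\|.\tag{14}$$
Hence $\|P\|\le1+11\epsilon$ for all $\mu$ and $M$.

*The margin.* Let $u\in\mathcal U$, so that $v,w,\eta,q_k\in\mathcal U$. Below, $C_p$ may depend on $p$ and $\epsilon$, but not on $u$, $\mu$ or $M$.

Put $Q=\sum_kQ_{r_k}$. By Lemma 4(iii), $\omega|Q(j\omega)|\le C_p\min\{1,\omega^2\}$. Moreover, $|\hat u|^2=|\hat w|^2+|\hat\eta|^2+\mu^2|\hat v|^2/\omega^2$. So $W(u,Qu)$ and $W(w,Qw)$ differ by at most $C_p(\|\eta\|^2+\mu^2\|v\|^2)$. Lemma 4(iv) then gives
$$W(u,Gu)\ge\Psi_p(u)-\sum_k\int_0^\infty q_k\dot w\,dt-C_p\big(\|\eta\|^2+\mu^2\|v\|^2\big).\tag{15}$$
The two lags in (13) contribute work at least
$$4\epsilon\mu\|v\|^2+2\epsilon M\|\eta\|^2.\tag{16}$$

The friction contributes $\int_0^\infty z\dot u\,dt$, where $\dot u=\dot w+\mu v+\dot\eta$. Pointwise, $z\dot w\ge a|\dot w|-(M/R)a^2$. On $J_k$ we have $a_k=|q_k|$. Thus (11) and (14) yield
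$$\int_0^\infty z(\dot w+\mu v)\,dt\ge\sum_k\int_0^\infty q_k\dot w\,dt+\frac\epsilon4V-3\epsilon\mu\|v\|^2.\tag{17}$$

For the term in $\dot\eta$, let $H(\eta,a)=\int_0^{|\eta|}\min\{Rx,a\}\,dx$. This function is nonnegative and continuously differentiable, with $\partial_\eta H=z$ and $0\le\partial_aH\le|\eta|$. The signal $a$ is locally absolutely continuous and $\eta(0)=0$. The chain rule therefore gives
$$\int_0^\infty z\dot\eta\,dt\ge-\int_0^\infty|\eta|\,(\dot a)_+\,dt.$$
Since $\|\Gamma_tq_k\|$ is nondecreasing and $|w|\le\sqrt M\rho$, we have almost everywhere
$$(\dot a)_+\le\epsilon|\dot w|+\sum_k\big(|\dot q_k|+2c_k|\dot\rho|\big),\qquad|\dot\rho|\le\sqrt M\big(\tfrac12|w|+|\eta|\big).$$
Using $\dot w=M\eta$ and (7), we conclude that
$$\int_0^\infty z\dot\eta\,dt\ge-\epsilon M\|\eta\|^2-C_pM^{-1/2}\big(V+M\|\eta\|^2\big).\tag{18}$$

Adding (15)–(18) gives, for $M\ge1$,
$$W(u,Pu)-\Psi_p(u)\ge\Big(\frac\epsilon4-\frac{C_p}{\sqrt M}\Big)V+\Big(\epsilon-\frac{C_p}{\sqrt M}\Big)M\|\eta\|^2+(\epsilon-C_p\mu)\,\mu\|v\|^2.$$
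For large $M$ and small $\mu$, this is nonnegative for every $u\in\mathcal U$. Replacing $\epsilon$ by $\epsilon/11$ and rescaling proves (b).

For (c), part (a) shows that the supremum is at most $\kappa$. For $n\ge5$ let
$$E_n=\bigcup_{k=1}^n\,[2^k,\,2^ke^{\pi/n}].\tag{19}$$
These bands are disjoint, so $\ell(1_{E_n})=m(1_{E_n})=1$ and $\beta(1_{E_n})\le\pi/n$. Proposition 2 gives $\gamma_{\rm LTI}(1_{E_n})=\kappa$ for every $n$. Parts (a) and (b) give $\gamma_{\rm NL}(1_{E_n})\to1$. ∎

### 4.2 Incremental Gain and Time-Varying Systems

The advantage in Theorem 1 is unavailable to linear time-varying systems, and it disappears when incremental gain is the cost. The proof uses the following case of a theorem of Katsoulis, Moore, and Trent (1993).

> Let $u_1,\dots,u_n,y_1,\dots,y_n\in\mathcal L_2$ satisfy $\|\Gamma_t\sum_ic_iy_i\|\le\gamma\|\Gamma_t\sum_ic_iu_i\|$ for all $t$ and all scalars $c_i$. Then some causal linear operator of norm at most $\gamma$ maps each $u_i$ to $y_i$.

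The real version follows from the complex one by taking real parts.

**Proposition 3.** *Suppose that a system $P$ has margin $p$, and that $\|Pu-Pu'\|\le\gamma\|u-u'\|$ for all $u,u'\in\mathcal L_2$. Then $\gamma\ge\gamma_{\rm LTI}(p)$.*

*Proof.* Let $\mathcal A$ be the set of causal linear operators of norm at most $\gamma$. It is convex and compact in the weak operator topology. Suppose that none of its members has margin $p$. By compactness and finite-dimensional separation, there are $u_1,\dots,u_n\in\mathcal U$ such that
$$\sum_iW(u_i,Au_i)<\sum_i\Psi_p(u_i)\qquad\text{for all }A\in\mathcal A.\tag{20}$$
The nonnegative separating weights have been absorbed into the $u_i$.

Let $\theta_i$ be independent standard Gaussian variables. Put $u=\sum_i\theta_iu_i$ and $y_i=\mathbb E[\theta_iPu]$. Differentiating the Gaussian density gives
$$\sum_ic_iy_i=\frac d{d\tau}\Big|_{\tau=0}\mathbb E\,P\Big(u+\tau\sum_ic_iu_i\Big).$$
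By causality and the incremental bound, the quoted theorem applies. It gives $A\in\mathcal A$ with $Au_i=y_i$. But then
$$\sum_iW(u_i,Au_i)=\mathbb E\,W(u,Pu)\ge\mathbb E\,\Psi_p(u)=\sum_i\Psi_p(u_i),$$
contradicting (20).

Hence the members of $\mathcal A$ with margin $p$ form a nonempty compact convex set. We now average over the delays $S_\tau$, as in Shamma and Dahleh (1991). The commuting maps $A\mapsto S_\tau^*AS_\tau$ preserve this set, so the Markov–Kakutani theorem gives a common fixed point $A$. By causality, $AS_\tau=S_\tau S_\tau^*AS_\tau=S_\tau A$. Thus $A$ is LTI. ∎

## 5 Examples

### 5.1 Narrow Bands Around Many Resonances

The set (19) asks for unit damping in $n$ narrow bands, one per octave. Such a specification arises for a structure with $n$ slightly uncertain resonances. By Propositions 2 and 3, every linear system meeting it has gain above $1.43$, whatever its order and even if it varies in time. For all sufficiently large $n$, a system of the form (13) meets it with gain below $1.01$.

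### 5.2 One Wide Band

Reid's damper has gain one and describing function $-2j/\pi$ at every frequency. Sinusoidal tests therefore suggest that a nonlinear element can supply constant damping over an unlimited band. Proposition 1 shows that this fails once all inputs are admitted. For $E=[\underline\Omega,\bar\Omega]$ and $\ell=\frac1\pi\log(\bar\Omega/\underline\Omega)$, Propositions 1 and 2 and (5) give
$$\max\{1,\ell\}\le\gamma_{\rm NL}(1_E)\le\gamma_{\rm LTI}(1_E)\le\sqrt{1+\Big(\ell+\frac{2\log2}\pi\Big)^2}.$$
As the band widens, both costs grow like $\ell$ and their ratio tends to one.

## 6 Conclusions and Future Directions

For scalar systems, the Kramers–Kronig bound on the cost of an NI margin follows from causality alone. Linear systems can pay up to $\kappa$ times that bound, while weak friction brings the cost of any thinly spread margin arbitrarily close to it. This identifies $\kappa$ as the supremum of the advantage that nonlinearity can give.

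We have not determined $\gamma_{\rm NL}(p)$ exactly for an individual margin, such as a single band of moderate width. We have also made no attempt to optimize $\beta_0$, and the filters in (13) are in general irrational. Low-order realizations and the corresponding constant for matrix-valued margins remain open.
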